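# Minimax Bi-level Lottery Design: Tight Efficiency Limits for Concave Arbitrage-Free Lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A social planner finances a public good by a lottery with reward $R$ among $N\ge2$ players. Kim and Zhu perturb the odds of the classic lottery so as to reach a known social optimum. We determine what a redesign of the odds can achieve when the planner knows only that the optimal public good is at most $K$. We consider all continuous rules under which a player's expected prize is concave in her investment and an extra ticket never pays for itself. We measure the worst-case loss of aggregate payoff over the equilibria at which the lottery is held.

If non-participants cannot be fined, the least loss is exactly $(N-1)(\sqrt{R+K}-\sqrt R)^2$, and the classic lottery attains it. If they can be fined but not paid, the least loss is smaller by a factor that tends to four as $R\to\infty$, and the perturbed lottery already achieves this factor. With arbitrary transfers and a ceiling on sales, the least loss is $K^N/(R+K)^{N-1}$, up to factors that depend only on $N$. The rules constructed for the last two cases have an equilibrium at which the lottery is held whenever benefits are large enough.

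## I. Introduction

Agents who share a public good tend to contribute too little to it. A fixed-prize lottery counters this, because a ticket that finances the good also lowers the odds of the other players. Morgan [2] proves that the lottery with proportional odds approaches the social optimum as the reward grows, but never reaches it.

Later work reaches the optimum at a finite reward by changing the odds. Franke and Leininger [3], [4] weight the players' tickets differently. Kim and Zhu [1] subtract a perturbation from each investment, bound the resulting price of anarchy, and minimize the reward and the perturbation. These designs are tuned to the players' benefit functions. They leave open whether better odds help a planner who does not know those functions.

Outside the lottery literature, the mechanisms of Groves and Ledyard [5] and Walker [6] are efficient for three or more players without such knowledge. They use signed messages, and their marginal prices can be negative. In a lottery, a negative marginal price means that a player can make money by buying more tickets. We study rules that offer no such arbitrage. The corresponding requirement in cost sharing is demand monotonicity; see [8] for the efficiency of the standard cost-sharing rules.

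**Contributions.** We call a rule *regular* if it is continuous, concave in each player's own investment, and arbitrage-free. Regular rules may treat players differently and need not be differentiable. The table gives their least worst-case loss, over equilibria at which the lottery is held, when the optimal public good is at most $K$.

| Treatment of players who invest nothing | Least worst-case loss |
|---|---|
| Never fined | $(N-1)(\sqrt{R+K}-\sqrt R)^2$, for every $R$ |
| Arbitrary fines, never paid | $(1+o(1))(N-1)K^2/(16R)$, as $R\to\infty$ |
| Arbitrary, with a ceiling on sales allowed | $\Theta_N\big(K^N/(R+K)^{N-1}\big)$, for every $R$ |

The first line says that the classic lottery is exactly minimax optimal. For two players, or for small rewards, it stays optimal among all concave rules with nonnegative prizes and no ceiling, even those with arbitrage. The second line is the loss of the perturbed lottery of [1] with total perturbation $K/2$. That lottery is not itself regular, so we also give a regular rule with the same asymptotic loss. The third line shows that no regular rule is efficient for all benefit functions at a finite reward. The rules constructed for the last two lines need large enough benefits to guarantee an equilibrium at which the lottery is held.

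The bounds in [1], [2] concern particular formulas for the odds. To our knowledge, ours are the first lower bounds for this model that cover a general class of rules. They follow from one identity: the average sum of the players' marginal prices depends on the rule only through its treatment of non-participants.

Three ingredients have precedents. Johari and Tsitsiklis [7] prove that proportional allocation of a private good is optimal in a class of concave mechanisms, and we borrow their device of choosing utilities that make a given profile an equilibrium. Our polynomial rules balance the budget as in Moulin [9]. The alternating sum in Theorem 5.3 is analogous to Walker's obstruction to budget balance [10].

**Paper organization.** Section II recalls the classic and perturbed lotteries, and Section III states the minimax design problem. Section IV analyzes the low-level equilibria. Section V proves the matching bounds, and Section VI evaluates the first of them on an example.

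## II. Preliminaries

### A. Payoff model

The players form the set $\mathcal V=\{1,\dots,N\}$, with $N\ge2$. Player $i$ invests $s_i\ge0$ and is *active* if $s_i>0$. A bar denotes a sum over players, as in $\bar s=\sum_i s_i$. If $\bar s<R$, the lottery is cancelled and all payoffs are zero. Otherwise it finances the public good $G=\bar s-R$, and player $i$ receives

$$U_i(s)=r_i(s)+h_i(G)-s_i. \tag{1}$$

Here $r_i$ is her expected prize and $h_i$ is her benefit function. The *perturbed lottery* of [1] has

$$r_i(s)=R\,\frac{s_i-c_i}{\bar s-\bar c},\qquad c_i\ge0. \tag{2}$$

A negative prize is a fine. The *classic lottery* of [2] is the case $c=0$. We keep the assumption of [1] on benefits throughout.

**Assumption 2.1.** Each $h_i$ is twice differentiable, strictly increasing and strictly concave, with $h_i(0)=0$ and $h_i'(G)\to0$ as $G\to\infty$. The function $H=\sum_i h_i'$ satisfies $H(0)>1$.

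The aggregate payoff is $W(G)=\sum_i h_i(G)-G$. Its maximizer $G^*$ is the solution of $H(G^*)=1$.

### B. Limitations

The design in [1] sets $\bar c=G^*$, so it requires the exact value of $G^*$. For other values of $\bar c$, [1, Theorem 4.2] bounds the inefficiency of (2). It does not say whether another rule would do better.

## III. Minimax bi-level lottery design

### A. General payoff model

Fix $K>0$. The planner announces a reward $R>0$ and a ceiling $M\in[R+K,\infty]$ on total investment, where $M=\infty$ means that there is no ceiling. The lottery is held on

$$\mathcal D=\{s\in\mathbb R^N_{\ge0}:R\le\bar s\le M\}.$$

A *rule* is a map $r:\mathcal D\to\mathbb R^N$ with $\sum_i r_i=R$. Payoffs are given by (1) on $\mathcal D$ and are zero elsewhere. The *net payment* of player $i$ is $t_i(s)=s_i-r_i(s)$, so that

$$\sum_i t_i(s)=\bar s-R=G. \tag{3}$$

Her *marginal price* $\pi_i(s)$ is the right derivative of $t_i$ with respect to $s_i$.

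**Definition 3.1.** A rule is *concave* if it is continuous on $\mathcal D$ and each $r_i$ is concave in $s_i$. It is *arbitrage-free* if each $t_i$ is strictly increasing in $s_i$. It is *regular* if it has both properties.

The classic lottery is regular, since $r_i=R-R(\bar s-s_i)/\bar s$ and $t_i=s_i(1-R/\bar s)$.

### B. Low-level decision making: Nash equilibrium

Each player chooses $s_i\in[0,\infty)$ to maximize her payoff. A *held equilibrium* is a pure Nash equilibrium that lies in $\mathcal D$. Deviations that cancel the lottery are allowed.

We disregard equilibria at which the lottery is cancelled, such as $s=0$ in the classic lottery when all $h_i'(0)\le1$. Counting them could only increase the loss, so our lower bounds would remain valid.

### C. High-level decision making: worst-case loss

The planner knows only that $h=(h_1,\dots,h_N)$ belongs to the set $\mathcal H_K$ of profiles that satisfy Assumption 2.1 and have $G^*\le K$. We impose no side constraints on the investments. The planner minimizes

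$$L(r)=\sup\{W(G^*)-W(\bar s-R):\ h\in\mathcal H_K,\ s\text{ a held equilibrium for }h\}.$$

For upper bounds we use the concavity of $W$. It gives $W(G^*)-W(G)\le(H(G)-1)(G^*-G)$, and hence

$$W(G^*)-W(G)\le\max\{(H(G)-1)(K-G),\ (1-H(G))\,G\}. \tag{4}$$

## IV. Analysis of low-level Nash equilibrium

Theorem 4.1 contains the tools for the lower bounds. Property (P1) says that marginal prices whose sum differs from one cause a loss. Property (P2) computes the average of this sum, and (P3) bounds that average in terms of the loss.

For a nonempty set $A\subseteq\mathcal V$ and $0\le G<K$, let

$$\Sigma_A(G)=\{s\ge0:\ \bar s=R+G,\ s_j=0\text{ for }j\notin A\}.$$

Write $\langle f\rangle_A(G)$ for the mean of $f$ under the uniform distribution on this simplex. For $1\le k\le N$, define the following functions of $G$:

$$d_k=\binom Nk^{-1}\sum_{|A|=k}\Big\langle\sum_{i\in A}\pi_i\Big\rangle_A-1,\qquad
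F_k=\binom Nk^{-1}\sum_{|A|=k}\Big\langle\sum_{j\notin A}t_j\Big\rangle_A,\qquad
w_k=\frac{(R+G)^{k-1}}{(k-1)!}.$$

Thus $F_k$ is the mean total fine paid by the non-participants when $k$ players are active, and $F_N=0$. Set $F_0=w_0=0$, so that $w_k'=w_{k-1}$.

**Theorem 4.1.** Let $r$ be a rule and let $L=L(r)$.

**(P1)** Let $s\in\mathcal D$ have $0<G<K$, and suppose that each $t_i(\cdot,s_{-i})$ is convex. Let $\theta$ satisfy $0<\theta_i\le\pi_i(s)$ for all $i$, with $\theta_i=\pi_i(s)$ for active $i$. Then
$$-\frac LG\le\bar\theta-1\le\frac L{K-G}.$$

**(P2)** If $r$ is concave, each $F_k$ is absolutely continuous on compact subintervals of $[0,K)$, and almost everywhere
$$w_kd_k=Gw_{k-1}-(w_kF_k)'-\frac{k}{N-k+1}\,w_{k-1}F_{k-1}. \tag{5}$$
In particular,
$$d_N=\frac{N-1}{R+G}\,(G-NF_{N-1}). \tag{6}$$

**(P3)** If $r$ is regular, then for every $k$ and almost every $G\in(0,K)$,
$$-\min\Big\{1,\frac LG\Big\}\le d_k(G)\le\frac L{K-G}.$$

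*Proof.* (P1) Fix $0<\delta<\min\{G,K-G,1\}$ and $\Lambda>1/\bar\theta$. Choose a smooth function $g$ with $g(0)=0$ whose derivative is positive, decreases strictly to zero, and satisfies

$$g'(\delta/2)\ge\Lambda,\qquad g'(G)=1,\qquad |g'-1|\le\delta\ \text{ on }[\delta,K-\delta],\qquad g'(K)<1/\bar\theta.$$

Put $h_i=\theta_ig$. Then $h\in\mathcal H_K$, with $\delta/2<G^*<K$.

Within $\mathcal D$, the payoff of player $i$ is concave in her investment. Its right derivative at $s$ is $\theta_i-\pi_i(s)$, which is zero if $s_i>0$ and nonpositive if $s_i=0$. So no deviation within $\mathcal D$ is profitable. Since $g(G)\ge g(\delta/2)\ge\Lambda\delta/2$, all payoffs at $s$ are nonnegative when $\Lambda$ is large. Cancelling is then unprofitable too, and $s$ is a held equilibrium.

For $x\in\{\delta,K-\delta\}$ it follows that

$$L\ge W(x)-W(G)\ge(\bar\theta-1)(x-G)-\bar\theta\delta K.$$

Letting $\delta\to0$ gives both inequalities.

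(P2) Fix $0<b<K$, a set $A$ of size $k$, and $i\in A$. Regard $\Omega=\bigcup_{0\le G\le b}\Sigma_A(G)$ as a subset of $\mathbb R^A$. Replacing the coordinate $s_i$ by $G$ has Jacobian one, and the projection of $\Sigma_A(G)$ along the $i$th axis has volume $w_k(G)$. Hence

$$\int_\Omega f\,ds=\int_0^b w_k\langle f\rangle_A\,dG.$$

By convexity, $\pi_i$ is at most the difference quotient of $t_i$ with step $K-b$, so it is bounded above on $\Omega$. We may therefore integrate $\pi_i$ first in $s_i$. On each segment this gives the increment of the continuous convex function $t_i$.

Every such segment ends on $\Sigma_A(b)$. It starts on $\Sigma_A(0)$ if the other players invest at most $R$ in total. It starts on $\Sigma_{A\setminus\{i\}}(G)$ if they invest $R+G$ with $0<G\le b$. Thus $\pi_i$ is integrable, and

$$\int_0^bw_k\langle\pi_i\rangle_A\,dG=\Big[w_k\langle t_i\rangle_A\Big]_0^b-\int_0^bw_{k-1}\langle t_i\rangle_{A\setminus\{i\}}\,dG,$$

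where the last term is absent if $k=1$.

Now sum over $i\in A$ and average over $A$. By (3), the average of $\sum_{i\in A}\langle t_i\rangle_A$ is $G-F_k$. In the last term, each pair consisting of a set of size $k-1$ and a player outside it occurs once. Since $\binom N{k-1}/\binom Nk=k/(N-k+1)$, we obtain

$$\int_0^bw_k(1+d_k)\,dG=\Big[w_k(G-F_k)\Big]_0^b-\frac k{N-k+1}\int_0^bw_{k-1}F_{k-1}\,dG.$$

This proves absolute continuity, and differentiating in $b$ gives (5). Taking $k=N$ gives (6).

(P3) We may assume $L<\infty$. Consider profiles with $0<G<K$, and let $m(s)$ be the sum of the marginal prices of the active players. Since $t_i$ is convex and strictly increasing, we have $\pi_i\ge0$, and $\pi_i>0$ when $i$ is active. In particular, $d_k\ge-1$.

The function $\pi_i$ is upper semicontinuous, because it is locally an infimum of continuous difference quotients. Likewise, the left derivative $\pi_i^-$ is lower semicontinuous where $s_i>0$.

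We show that $m(s)\ge1-L/G$ by induction on the number of inactive players. Suppose first that all marginal prices at $s$ are positive, which covers the base case. Then apply (P1), letting $\theta_j\to0$ for the inactive players. Otherwise, $\pi_j(s)=0$ for some inactive $j$. Let $s^\delta$ be obtained from $s$ by raising $s_j$ to $\delta$. Upper semicontinuity and the induction hypothesis give

$$m(s)=m(s)+\pi_j(s)\ge\limsup_{\delta\to0}m(s^\delta)\ge1-L/G.$$

For the upper bound, let $A$ be the active set at $s$. All players are active at $s+\delta\mathbf 1$, so (P1) gives

$$\sum_{i\in A}\pi_i^-(s)\le\liminf_{\delta\to0}m(s+\delta\mathbf 1)\le1+\frac L{K-G}.$$

On each line parallel to the $i$th axis, $\pi_i^-=\pi_i$ outside a countable set. By Fubini's theorem, both bounds on $m$ hold almost everywhere on $\Sigma_A(G)$, for almost every $G$. Averaging proves (P3). ∎

**Remark 4.1.** The benefit functions in the proof of (P1) are proportional to one another. Moreover, $h_i(\min\{G^*,K/2\})$ can be made arbitrarily large by increasing $\Lambda$. Every lower bound below therefore remains valid if these values are required to exceed any given constant.

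Theorem 4.2 describes the equilibria of the rules used for the upper bounds. Property (P4) is essentially contained in the proof of [1, Theorem 4.2], and we prove it for completeness. Property (P5) constructs regular rules with a prescribed sum of marginal prices.

**Theorem 4.2.** Let $h\in\mathcal H_K$.

**(P4)** At every held equilibrium of (2) with $\bar c<R$ and $M=\infty$, the number $H(G)-1$ lies between $0$ and $(N-1)(G-\bar c)/(R+G-\bar c)$.

**(P5)** Let $P$ be a polynomial of degree at most $N-1$ with $P(0)=0$. Suppose that $P$ is positive and nondecreasing between $R$ and $M$, and that $P(R)\le1\le P(R+K)$. Then there is a symmetric regular rule, independent of $h$, such that
$$\frac{\partial t_i}{\partial s_i}=\frac{s_i}{\bar s}\,P(\bar s). \tag{7}$$
Under any rule satisfying (7), exactly one profile $\hat s\in\mathcal D$ admits no profitable deviation within $\mathcal D$. Its public good lies in $(0,K]$ and satisfies $H(G)=P(R+G)$.

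*Proof.* (P4) Put $X=\bar s-\bar c>0$. Then

$$\pi_i=1-\frac{R\,(X-s_i+c_i)}{X^2},\qquad \sum_i\pi_i-1=\frac{(N-1)(G-\bar c)}X. \tag{8}$$

Upward deviations give $h_i'(G)\le\pi_i$ for all $i$, so $H(G)-1\le(N-1)(G-\bar c)/X$. Since $H(0)>1$, this forces $G>0$. Hence $h_i'(G)=\pi_i$ for every player in the active set $A$.

If $G<\bar c$, then $X<R$, and an inactive player would have $\pi_i<0$. So all players are active and the bound holds with equality. If $G\ge\bar c$, then $X\ge R$. Using $\sum_{i\in A}(s_i-c_i)\ge X$, we get

$$H(G)\ge\sum_{i\in A}\pi_i\ge|A|-(|A|-1)R/X\ge1.$$

(P5) Let $Q(x)=P(x)/x$ and

$$u_i(s)=\int_0^{s_i}x\,Q(x+\bar s-s_i)\,dx.$$

Each monomial of $u_i$ has degree at most $N$ and is divisible by $s_i^2$, so it omits at least one variable. The same is then true of each monomial of $\bar s-R-\sum_iu_i$. Divide each of the latter equally among the players whose variables it omits, and let $v_i(s_{-i})$ be the total assigned to player $i$.

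The payments $t_i=u_i+v_i$ are symmetric and satisfy (3) and (7). The right side of (7) is nondecreasing in $s_i$ and positive for $s_i>0$. So the rule is regular.

We have $H(0)>P(R)$ and $H(K)\le P(R+K)$. By monotonicity, the equation $H(G)=P(R+G)$ has a unique solution between $0$ and $M-R$, and it lies in $(0,K]$. The equations

$$h_i'(G)=s_iP(\bar s)/\bar s,\qquad i\in\mathcal V, \tag{9}$$

therefore have exactly one solution in $\mathcal D$, namely $\hat s_i=(R+G)h_i'(G)/H(G)$. By concavity, $\hat s$ admits no profitable deviation within $\mathcal D$.

Conversely, suppose that $s\in\mathcal D$ admits none. If $\bar s<M$, upward deviations give "$\le$" in (9). This forces $s_i>0$ for all $i$ and, after summing, $G>0$. Downward deviations then give equality. If $\bar s=M$, then "$\ge$" holds in (9) for all $i$. Summing gives $1\ge H(G)\ge P(M)\ge1$, so equality holds again. In both cases $s=\hat s$. ∎

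The profile $\hat s$ is thus the only possible held equilibrium. It is an equilibrium exactly when no player gains by cancelling the lottery.

## V. Tight bounds on the high-level loss

We now solve the planner's problem under successively weaker restrictions on transfers. In asymptotic statements, $N$ and $K$ are fixed.

### A. Rules that do not fine non-participants

**Theorem 5.1.** The classic lottery has loss

$$L_0=(N-1)\big(\sqrt{R+K}-\sqrt R\big)^2.$$

A rule $r$ satisfies $L(r)\ge L_0$ in each of the following cases:

(a) $r$ is regular, and $r_j(s)\ge0$ whenever $s_j=0$;

(b) $r$ is concave, all prizes are nonnegative, $M=\infty$, and $N(N-2)R\le K$.

*Proof.* With $S=R+G$,

$$\frac{G(K-G)}{R+G}=2R+K-S-\frac{R(R+K)}S.$$

Therefore

$$\max_{0\le G\le K}\frac{(N-1)G(K-G)}{R+G}=L_0, \tag{10}$$

and the maximum is attained at $G_0=\sqrt{R(R+K)}-R\in(0,K)$.

In both cases $F_{N-1}\le0$, so (6) gives

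$$d_N(G)\ge\frac{(N-1)G}{R+G}\quad\text{for almost every }G\in(0,K). \tag{11}$$

In case (a), combining (11) with (P3) and (10) gives $L(r)\ge L_0$.

In case (b), each $r_i(\cdot,s_{-i})$ is concave and nonnegative on a half-line. It is therefore nondecreasing, and $\pi_i\le1$. The condition on $R$ is equivalent to $G_0\ge(N-2)R$. By (11), for almost every $G\in(G_0,K)$ there is a profile $s\in\Sigma_{\mathcal V}(G)$ with

$$\sum_i\pi_i(s)\ge1+\frac{(N-1)G}{R+G}>N-1.$$

As no marginal price exceeds one, all of them are positive at $s$. Applying (P1) with $\theta=\pi(s)$ and letting $G\downarrow G_0$ gives $L(r)\ge L_0$.

Finally, consider a held equilibrium of the classic lottery. By (P4), $0\le H(G)-1\le(N-1)G/(R+G)$, and so $G\le G^*\le K$. By (4) and (10), its loss is at most $L_0$. Case (a) gives the reverse inequality. ∎

The classic lottery has a held equilibrium for every benefit profile [2]. For $N=2$, the condition on $R$ in case (b) always holds. That case then covers every fixed choice of weights in the biased lotteries of [3].

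### B. Rules with arbitrary fines

Identity (6) explains why perturbation works. Under (2), the mean fine satisfies $NF_{N-1}=R\bar c/(R+G-\bar c)$, which is close to $\bar c$ and cancels the distortion near $G=\bar c$.

One might try to cancel the distortion everywhere by choosing $F_{N-1}=G/N$. However, (5) with $k=N-1$ shows that a fine which grows with $G$ distorts the marginal prices of the remaining players. This limits the gain over $L_0\sim(N-1)K^2/(4R)$ to a factor of four.

**Theorem 5.2.** Let $B\ge0$. Let $\mathcal C_B$ be the class of regular rules with $r_j(s)\le B$ whenever $s_j=0$ and $\bar s\le R+K$. Put $\eta=N(N-2)(K+NB)/R$.

(a) Every $r\in\mathcal C_B$ satisfies
$$L(r)\ge\frac{(1-\eta)(N-1)K^2}{16R+4N^2K}.$$

(b) For all large $R$, there is a rule in $\mathcal C_0$ with loss at most $(N-1)K^2/(16R)+O(R^{-2})$. It has a unique held equilibrium for every $h\in\mathcal H_K$ with $h_i(K/2)\ge K/(2N)$ for all $i$.

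(c) Every perturbed lottery (2) with $N\bar c\le R$ has loss at least $(N-1)K^2/(16R+16K)$. If $\bar c=K/2<R$, its loss is at most $(N-1)K^2/(16R-8K)$.

(d) Let $R\to\infty$ and $B=o(R)$. If $r\in\mathcal C_B$ does not fine non-participants when $\bar s=R$, then $L(r)\ge(1-o(1))L_0$.

*Proof.* (a) Write $L=L(r)$ and $\psi=G-NF_{N-1}$. By (6), (P3) and the continuity of $\psi$,

$$-\frac{(R+G)L}{(N-1)G}\le\psi(G)\le\frac{(R+G)L}{(N-1)(K-G)}\qquad\text{for }0<G<K. \tag{12}$$

Identity (5) with $k=N-1$ reads

$$F_{N-1}'=-d_{N-1}+\frac{N-2}{R+G}\Big(G-F_{N-1}-\frac{N-1}2F_{N-2}\Big).$$

Since $F_{N-1}\ge-B$ and $F_{N-2}\ge-2B$, the expression in parentheses is at most $K+NB$. Therefore

$$\psi'\ge1-\eta+Nd_{N-1}\quad\text{almost everywhere}. \tag{13}$$

Integrate (13) over $[K/4,3K/4]$ using $d_{N-1}\ge-L/G$, and apply (12) at both endpoints:

$$\frac{(1-\eta)K}2-NL\ln3\le\psi(3K/4)-\psi(K/4)\le\frac{4(2R+K)L}{(N-1)K}.$$

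This rearranges to

$$(1-\eta)(N-1)K^2\le L\,\big(16R+8K+2N(N-1)K\ln3\big).$$

Part (a) follows because $8+2N(N-1)\ln3\le4N^2$ for $N\ge2$.

(b) Take $M=\infty$, $P(S)=\big(S/(R+K/2)\big)^{N-1}$, and

$$t_i(s)=\frac GN+\frac{P(\bar s)-1}{N-1}\Big(s_i-\frac{\bar s}N\Big).$$

These payments satisfy (3). Since $P'(S)=(N-1)P(S)/S$, they also satisfy (7), so the rule is regular. Uniformly for $0\le G\le K$,

$$P(R+G)-1=\frac{(N-1)(G-K/2)}R+O(R^{-2}).$$

In this range a non-participant pays $K/(2N)+O(R^{-1})$, so the rule belongs to $\mathcal C_0$ for large $R$. The bound on the loss follows from (P5) and (4).

A player who can cancel the lottery from $\hat s$ can also move the total investment to $R+K/2$. There her payoff is $h_i(K/2)-K/(2N)\ge0$. Her payoff at $\hat s$ is at least as large, so $\hat s$ is an equilibrium.

(c) For $0<G<K$, put $X=R+G-\bar c$ and $s_i=c_i+X/N$. The other players' perturbed investments have a positive sum, and $\bar c<R$, so each $t_i(\cdot,s_{-i})$ is convex. Since $N\bar c\le R$, each marginal price $1-(N-1)R/(NX)$ is positive.

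Apply (P1) and (8), taking $G=3K/4$ if $\bar c\le K/2$ and $G=K/4$ otherwise. As $X\le R+K$, this gives the lower bound.

If $\bar c=K/2$, then (P4) and (4) bound the loss at a held equilibrium by

$$\frac{N-1}{R-K/2}\,\max\{(G-K/2)(K-G),\ (K/2-G)G\}\le\frac{(N-1)K^2}{16R-8K}.$$

(d) Now $\psi(0)\ge0$, and (P3) gives $d_{N-1}\ge-\sqrt{L/G}$. Integrating (13) over $[0,K/2]$ and applying (12), we obtain

$$\frac{(1-\eta)K}2-N\sqrt{2KL}\le\psi(K/2)\le\frac{(2R+K)L}{(N-1)K}.$$

We may assume $L\le L_0$. The left side is then $K/2-o(1)$, so $L\ge(1-o(1))(N-1)K^2/(4R)$. ∎

Parts (a) and (c) show that no regular rule improves the leading constant of the perturbed lottery unless it pays non-participants amounts of order $R$. Short of such payments, part (d) shows that the factor four requires fines even when the lottery raises nothing for the public good.

### C. Rules with arbitrary transfers

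For $N\ge3$, payments of order $R$ to non-participants do improve the rate. Combining all $N$ identities (5) eliminates the transfers and gives the optimal exponent.

**Theorem 5.3.** For every $R>0$, every regular rule satisfies

$$L(r)\ge22^{-N}\frac{K^N}{(R+K)^{N-1}}.$$

There is a symmetric regular rule with ceiling $M=R+K$ such that

$$L(r)\le\frac1N\,\frac{K^N}{(R+K)^{N-1}}.$$

This rule has a unique held equilibrium for every $h\in\mathcal H_K$ with $h_i(G^*)\ge\max_{\mathcal D}t_i$ for all $i$.

*Proof.* We first derive an identity that does not involve the fines.

**Claim 1.** If $\varphi$ is smooth, has compact support in $(0,K)$, and has integral one, then

$$\sum_{k=1}^N\binom Nk\int w_kd_k\,\varphi^{(k-1)}\,dG=-1. \tag{14}$$

To prove the claim, put $Z_k=\binom Nkw_kF_k$, so that $Z_0=Z_N=0$. Identity (5) becomes

$$\binom Nkw_kd_k=\binom NkGw_{k-1}-Z_k'-Z_{k-1}.$$

Multiply by $\varphi^{(k-1)}$, integrate, and sum over $k$. After integration by parts, the terms in $Z$ telescope:

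$$\sum_{k=1}^N\int\big(Z_k\varphi^{(k)}-Z_{k-1}\varphi^{(k-1)}\big)\,dG=0.$$

The $(k-1)$th derivative of $Gw_{k-1}$ is the constant $k-1$. The remaining terms therefore sum to

$$\sum_{k=1}^N(-1)^{k-1}(k-1)\binom Nk=-1,$$

where we used $N\ge2$. This proves the claim.

For the lower bound, convolve $N-1$ uniform densities of width $K/(2N)$ with a smooth density of smaller width. Translate the result to obtain a density $\varphi$ supported in $(K/4,3K/4)$. The derivative of each uniform density is a measure of total variation $4N/K$. Hence

$$\int|\varphi^{(j)}|\,dG\le(4N/K)^j\qquad\text{for }0\le j\le N-1.$$

By (P3), $|d_k|\le4L(r)/K$ almost everywhere on the support of $\varphi$. Put $\rho=(R+K)/K\ge1$. Using (14) and $N^j/j!\le e^N$, we get

$$1\le\frac{4L(r)}K\sum_{k=1}^N\binom Nk\frac{(4N\rho)^{k-1}}{(k-1)!}\le(8e)^N\rho^{N-1}\frac{L(r)}K.$$

Since $8e<22$, the lower bound follows.

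For the upper bound, apply (P5) with $M=R+K$ and

$$P(S)=1-\Big(1-\frac S{R+K}\Big)^{N-1}.$$

At $\hat s$ we have $1-H(G)=\big((K-G)/(R+K)\big)^{N-1}\ge0$. By (4), the loss is at most

$$\frac{G(K-G)^{N-1}}{(R+K)^{N-1}}\le\frac{K^N}{N(R+K)^{N-1}}.$$

Finally, $H(G)\le1$ implies $G\ge G^*$. Under the stated condition on benefits, all payoffs at $\hat s$ are nonnegative, so no player gains by cancelling. ∎

**Remark 5.1.** As in [1], the planner may ask for the least reward, here the least one that guarantees a loss of at most $\varepsilon$. For regular rules that do not fine non-participants, and $0<\varepsilon<(N-1)K$, Theorem 5.1 gives exactly

$$R=\frac{\big((N-1)K-\varepsilon\big)^2}{4(N-1)\varepsilon}. \tag{15}$$

As $\varepsilon\to0$, Theorem 5.3 shows that the least reward over all regular rules is $\Theta(\varepsilon^{-1/(N-1)})$. In particular it tends to infinity, so Theorem 5.2 gives $(1+o(1))(N-1)K^2/(16\varepsilon)$ for the class $\mathcal C_0$.

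## VI. Case study

The demand response example in [1] has $N=20$ end-users, an optimal public good of 2317 dollars, and a reward of 3358 dollars. We set aside its network constraints and suppose that the planner knows only the bound $K=2500$.

By Theorem 5.1, every regular rule with this reward that does not fine non-participants has a worst-case loss of at least

$$19\big(\sqrt{5858}-\sqrt{3358}\big)^2\approx6566\text{ dollars}.$$

By (15), reducing that loss to 500 dollars requires a reward of about 58,132 dollars, and the classic lottery achieves it at that reward. These figures are worst cases over $\mathcal H_K$, and do not describe the particular logarithmic benefits used in [1].

## VII. Conclusions

We determined how far concave arbitrage-free odds can reduce the worst-case loss at held equilibria when the planner knows only an upper bound on the optimal public good. Without fines on non-participants, the classic lottery cannot be improved. With fines but no payments to non-participants, the best asymptotic gain is a factor of four, which the perturbed lottery of Kim and Zhu already obtains. With arbitrary transfers and a ceiling on sales, the optimal loss has order $R^{-(N-1)}$. The sharp constant in this last case remains undetermined for $N\ge3$.
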